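# THE KLESSIG-POLAK CONJUGATE GRADIENT ALGORITHM WITHOUT CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the unrestarted Klessig-Polak implementation of the Polak-Ribière algorithm, each line search ends on an angle test whose tolerance is reduced whenever a poor direction appears. We consider functions of at least three variables which are bounded below and have Lipschitz gradients. We show that the algorithm finds arbitrarily small gradients for all such functions if and only if its list of tolerances has an infinite sum. Hence the published algorithm can fail for every choice of its parameters, and deleting its safeguard repairs it. We also give a sharp iteration bound, and show that failure is impossible for real analytic functions with bounded level sets.

## 1. INTRODUCTION

An algorithm which calls an infinite subprocedure needs a tolerance at which to cut it off. A small tolerance is usually regarded as expensive but safe, and convergence theorems often require the tolerances to be summable. We shall study an algorithm for which summability is exactly what makes failure possible.

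The problem is

(1.1) $\quad\min\{f(z)\mid z\in\mathbb R^n\}$,

and, unless otherwise stated, we make the following assumption.

(1.2) **Assumption:** $f$ is bounded below, and $\nabla f$ has a Lipschitz constant $L\ge1$.

Klessig and Polak [1] gave an implementation of the Polak-Ribière algorithm [2], which we state with a general list of tolerances. We write $\bar v=v/\|v\|$.

(1.3) **Algorithm.** (It stops whenever a computed gradient is zero.)

*Step 0:* Choose $z_0$, $\beta\in(0,1)$, a nonincreasing sequence $\delta(k)\in(0,1)$ and a sequence $\rho(k)\ge0$. Put $i=k=0$ and $g_0=h_0=-\nabla f(z_0)$.

*Step 1:* Put $\delta_i=\delta(k)$ and $w=z_i$.

*Step 2:* Put $s=\langle\nabla f(w),\bar h_i\rangle$. Find the least integer $j\ge0$ with $f(w-\beta^js\bar h_i)\le f(w)-\beta^js^2/2$, and replace $w$ by $w-\beta^js\bar h_i$.

*Step 3:* If $|\langle\nabla f(w),\bar h_i\rangle|>\delta_i\|\nabla f(w)\|$, return to Step 2.

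*Step 4:* Put $z_{i+1}=w$, $g_{i+1}=-\nabla f(w)$ and

(1.4) $\quad h_{i+1}=g_{i+1}+\gamma_ih_i,\qquad\gamma_i=\langle g_{i+1}-g_i,g_{i+1}\rangle/\|g_i\|^2.$

*Step 5:* If $\langle\bar g_{i+1},\bar h_{i+1}\rangle<\rho(k)$, increase the counter $k$ by one. In either case, increase $i$ by one and return to Step 1. □

Since $\delta_i<1$, the vector $g_{i+1}$ is not parallel to $h_i$, so $h_{i+1}\ne0$. Algorithm (2.1) of [1] is the case

(1.5) $\quad\delta(k)=\delta_0(\beta')^k,\quad\rho(k)=\rho_0(\beta'')^k,\qquad\delta_0,\rho_0,\beta',\beta''\in(0,1).$

A constant $\delta(k)$ amounts to deleting Step 5, while $\rho(k)>1$ gives tolerances prescribed in advance. We say that the algorithm *succeeds* if the norms of the gradients it computes have infimum zero.

(1.6) **Theorem (Klessig-Polak [1]):** Suppose that $f\in C^2$, that $mI\le\nabla^2f\le MI$ with $m>0$, and that (1.5) holds. Then the counter remains bounded, and either the $z_i$ or the points of one line search reach or converge to the minimizer. □

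The authors of [1] chose Step 2 with nonconvex functions in mind. They reported good results for such functions, but had no theory for them. We ask whether their algorithm succeeds without convexity, and whether Step 5 helps.

Later work does not decide this. Powell showed that the Polak-Ribière algorithm with exact searches succeeds if its steps tend to zero [3], but can fail on a $C^2$ function of three variables [4]. In (1.3), however, the searches are inexact and their accuracy is determined by the run itself. Gilbert and Nocedal [5] obtained convergence by truncating $\gamma_i$ at zero. Grippo and Lucidi [6] kept (1.4), but restricted the step and accepted it only if the next direction is sufficiently downhill. The complexity bounds of [7] use restarts, and those of [8] use strong convexity. Algorithm (1.3) has no truncation, restart or bound on the step, and its directions may point uphill.

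Our answer is as follows.

(1.7) **Theorem:** Let $n\ge3$, and fix $\beta$, $\{\delta(k)\}$ and $\{\rho(k)\}$. Algorithm (1.3) succeeds for every $f$ satisfying (1.2) and every $z_0$ if and only if $\sum_k\delta(k)=\infty$. This remains true if only functions with compact level sets are admitted. □

Sufficiency is proved in Theorem (2.7), with a bound whose sharpness is shown in Theorem (2.9). Theorem (2.10) treats analytic functions. Necessity is proved in Theorem (3.5).

## 2. CONVERGENCE OF THE IMPLEMENTATION

The inequality in Step 2 holds whenever $\beta^j\le1/L$, so the accepted value satisfies $\beta/L\le\beta^j\le1$. Thus one execution of Step 2 moves a distance $\xi\le|s|$ and lowers $f$ by an amount $D$ with

(2.1) $\quad D\ge\xi|s|/2\ge\xi^2/2,\qquad D\ge\beta s^2/(2L).$

If a line search never ends, then $s\to0$ and $\|\nabla f(w)\|<|s|/\delta_i\to0$, so the algorithm succeeds. We therefore consider completed iterations, and put
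$$D_i=f(z_i)-f(z_{i+1}),\quad E_i=\frac{D_i}{\|g_i\|^2},\quad q_i=\frac{\|g_{i+1}-g_i\|}{\|g_i\|},\quad r_i=\frac{\|h_i-g_i\|}{\|g_i\|}.$$
By (1.4),

(2.2) $\quad r_0=0,\qquad r_{i+1}\le q_i(1+r_i).$

This is the self-restarting property exploited in [3] and [5]. If $r_i<1/2$, then $\langle\bar g_i,\bar h_i\rangle^2\ge3/4$. Applying (2.1) to the first move of the search gives

(2.3) $\quad E_i\ge3\beta/(8L)\quad$ whenever $r_i<1/2$.

(2.4) **Theorem:** Suppose that $\delta_iq_i^2\le KE_i$ for $i<N$. Then
$$\sum_{i<N}\delta_i\le(9K+6L/\beta)\sum_{i<N}E_i.$$

**Proof:** Let $V_i=\log(1+r_i)\ge0$. From (2.2) and $\log x\le x-1$,
$$V_{i+1}-V_i\le q_i-\frac{r_i}{1+r_i}\le q_i-\frac13+\frac L\beta E_i.$$
The last inequality is clear if $r_i\ge1/2$, and follows from (2.3) otherwise. Since $q_i\le\frac16+\frac32q_i^2$ and $\delta_i<1$,

(2.5) $\quad\delta_i/6\le\delta_i(V_i-V_{i+1})+(3K/2+L/\beta)E_i.$

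Because $V_0=0$ and the $\delta_i$ are nonincreasing, summation by parts gives $\sum_{i<N}\delta_i(V_i-V_{i+1})\le0$. Summing (2.5) completes the proof. □

We now show that the angle test supplies the hypothesis of this theorem. The reason is that a search continues only while $f$ falls at a rate of at least $\delta_i\|\nabla f\|$.

(2.6) **Lemma:** Every completed iteration satisfies $\delta_iq_i^2\le14L^2E_i$.

**Proof:** Let $\Phi(v)=\|v\|v$. Then
$$\tfrac12\|v-v'\|^2\le\|\Phi(v)-\Phi(v')\|\le(\|v\|+\|v'\|)\|v-v'\|.$$
The upper bound follows from the triangle inequality. The lower bound follows from the identity
$$\langle\Phi(v)-\Phi(v'),v-v'\rangle=\tfrac12(\|v\|+\|v'\|)\big(\|v-v'\|^2+(\|v\|-\|v'\|)^2\big).$$

Let $v_0,\dots,v_m$ be the gradients at the successive points of the search, and let $s_\ell,\xi_\ell$ be the corresponding slopes and move lengths. For $1\le\ell<m$, Step 3 gives $\|v_\ell\|\le|s_\ell|/\delta_i$. Hence
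$$\|\Phi(v_{\ell+1})-\Phi(v_\ell)\|\le(2\|v_\ell\|+L\xi_\ell)L\xi_\ell\le3L^2\xi_\ell|s_\ell|/\delta_i.$$
Write $D_i=D'+D''$, where $D'$ is the decrease in the first move. By (2.1),
$$\|v_1-v_0\|^2\le2L^2D',\qquad\|v_m-v_1\|^2\le12L^2D''/\delta_i.$$
The Cauchy-Schwarz inequality now gives $\|v_m-v_0\|^2\le14L^2D_i/\delta_i$. □

(2.7) **Theorem:** Suppose that (1.2) holds, and let $C=126L^2+6L/\beta$. After $N\ge1$ completed iterations,

(2.8) $\quad\displaystyle\min_{i<N}\|g_i\|^2\le C\,\frac{f(z_0)-\inf f}{\delta_0+\dots+\delta_{N-1}}.$

If $\sum_k\delta(k)=\infty$, the algorithm succeeds.

**Proof:** By (2.4) and (2.6), $\sum_{i<N}\delta_i\le C\sum_{i<N}E_i$, which implies (2.8). Since $k\le i$ throughout, $\delta_i\ge\delta(i)$. □

In the setting of (1.6), let $\Delta_i=f(z_i)-\min f$. Then $\|g_i\|^2\ge2m\Delta_i$, so $2mE_i\le\log(\Delta_i/\Delta_{i+1})$. Every constant tolerance $\delta\in(0,1)$ therefore gives $\Delta_N\le e^{-2m\delta N/C}\Delta_0$. Thus Step 5 is not needed for linear convergence there.

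To show that (2.8) is sharp, we use Whitney's extension theorem in the following form (see [9]). Suppose that values $F$ and vectors $v$ on a subset of $\mathbb R^n$ satisfy
$$\|v(P)-v(Q)\|\le A\|P-Q\|,\qquad|F(Q)-F(P)-\langle v(P),Q-P\rangle|\le A\|P-Q\|^2.$$
Then they are the values and gradients of a function on $\mathbb R^n$ whose gradient has Lipschitz constant at most an absolute multiple of $A$.

The polygon below is an inexact analogue of the planar orbit which Diao [10] uses for exact searches.

(2.9) **Theorem:** There is an absolute constant $C_0$ with the following property. Fix any parameters in (1.3) with $\delta(0)\le1/10$, any $N\ge1$ and any $\varepsilon>0$. Then there are an $f:\mathbb R^2\to\mathbb R$ with $C_0$-Lipschitz gradient and a $z_0$ such that $\|g_i\|=\varepsilon$ for $i\le N$, and
$$f(z_0)-\inf f\le C_0\varepsilon^2(1+\delta_0+\dots+\delta_{N-1}).$$

**Proof:** The substitution $f\mapsto\varepsilon^2f(\cdot/\varepsilon)$ multiplies all points and gradients of a run by $\varepsilon$, so we take $\varepsilon=1$.

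We first construct the vectors, using (1.4) and Step 5. Let $g_0=h_0$ be a unit vector. Let $g_{i+1}$ be the unit vector with $\langle g_{i+1},\bar h_i\rangle=\delta_i$ which lies across the line $\mathbb Rh_i$ from $g_i$ (on either side if $i=0$). Write $m_i=\langle g_i,\bar h_i\rangle=\sin\varphi_i$ and $\delta_i=\sin\psi_i$, and let $\tau_i$ be the angle between $h_i$ and $h_{i+1}$. Then
$$\gamma_i=1+\cos(\varphi_i+\psi_i),\qquad\tan\tau_i=\frac{\cos\psi_i}{\delta_i+\gamma_i\|h_i\|},\qquad\varphi_{i+1}=\psi_i+\tau_i,$$
and $\|h_{i+1}\|^2\ge1+\gamma_i^2\|h_i\|^2$. Hence $\tau_0\le\pi/4$ and $\|h_1\|\ge4/3$. By induction, for $i\ge1$,
$$\varphi_i+\psi_i<\pi/3,\qquad\gamma_i\ge3/2,\qquad\tau_i\le\tfrac12(2/3)^{i-1}.$$
Also $m_0=1$, and $\delta_i<m_i\le\delta_{i-1}+\tau_{i-1}$ for $i\ge1$.

Put $z_{i+1}=z_i+\ell_i\bar h_i$, where $\ell_i\in[2,3]$ is an integer multiple of $m_i$. Parametrize the polygon $\Gamma=z_0\cdots z_N$ by arc length $u$. Since $\sum\tau_i\le\pi/4+3/2<\pi$, we have $\|z(u)-z(u')\|\ge c|u-u'|$ for an absolute $c>0$.

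On side $i$, let $G(u)$ pass affinely from $g_i$ to its mirror image in $\mathbb Rh_i$ over a length $\ell_i-m_i$, and then affinely to $g_{i+1}$. The second change has norm at most $\varphi_i\le\pi m_i/2$. Thus $G$ is 2-Lipschitz and $\|G\|\le1$. With $F(u)=-\int_0^u\langle G,z'\rangle$,
$$|F(u')-F(u)+\langle G(u),z(u')-z(u)\rangle|\le|u-u'|^2.$$
So $(F,-G)$ extends to a function $\tilde f$ whose gradient has an absolute Lipschitz constant $L_0$.

Let $H$ be the convex hull of $\Gamma$, and put $f=\tilde f+L_0\operatorname{dist}(\cdot,H)^2$. Its gradient is $3L_0$-Lipschitz, and the data on $\Gamma$ are unchanged. The geometric decay of $\tau_i$ confines $\Gamma$ to a strip of absolutely bounded width. Hence $R=\operatorname{dist}(z,\Gamma)$ exceeds $\operatorname{dist}(z,H)$ by at most an absolute constant. Since $\tilde f(z)\ge f(z_N)-R-L_0R^2/2$, the difference $f(z_N)-\inf f$ is absolutely bounded. Moreover, $f(z_0)-f(z_N)\le3\sum_{i<N}m_i$. This gives the stated bound.

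Finally, on side $i$ each trial move with $j=0$ has length $m_i$ and lowers $f$ by at least $m_i^2/2$, so it is accepted. Since $m_i>\delta_i\|G\|$, the search continues until it reaches $z_{i+1}$, where it ends. □

Consider a constant tolerance $\delta\le1/10$ and the class of problems with $n\ge2$, $L=C_0$ and $f(z_0)-\inf f\le1$. For small $\varepsilon$, the worst-case number of iterations completed before $\|g_i\|\le\varepsilon$ is therefore of exact order $\delta^{-1}\varepsilon^{-2}$. More accurate searches increase it.

The next theorem covers the experiments with Rosenbrock's function reported in [1]. Its last step is Powell's argument [3].

(2.10) **Theorem:** In place of (1.2), suppose that $\nabla f$ is locally Lipschitz, that $\{f\le f(z_0)\}$ is bounded, and that $f$ is constant on no nondegenerate segment in this set. Then (1.3) succeeds for all choices of its parameters. The last hypothesis follows from the boundedness if $f$ is real analytic.

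**Proof:** All trial points lie in a fixed ball. After altering $f$ outside a larger ball, we may use (2.1)-(2.3). Suppose that there are infinitely many iterations and $\inf\|g_i\|>0$.

We have $D_i\to0$. Successive points of search $i$ are at most $\sqrt{2D_i}$ apart, and their values lie in $[f(z_{i+1}),f(z_i)]$. Hence $f$ is constant on every limit of the segments $[z_i,z_{i+1}]$. It follows that $z_{i+1}-z_i\to0$, so $q_i\to0$, and $r_i\to0$ by (2.2). Now (2.3) contradicts $D_i\to0$.

An analytic function which is constant on a segment is constant on the whole line through it, and a bounded level set excludes this. □

## 3. FAILURE OF THE IMPLEMENTATION FOR SUMMABLE TOLERANCES

As in [4] and [11], we construct the run first and the function afterwards. As in [4], the run goes back and forth near a segment. The new difficulty is that long searches require a small tolerance, and the run itself must cause Step 5 to provide it. We shall use two kinds of turn. One forces the counter to increase, and the other halves the rate at which $f$ is consumed.

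We begin with a condition under which prescribed data come from a function.

(3.1) **Lemma:** Let $W\in C^\infty(\mathbb R^3)$, and let $S$ be a bounded, countably infinite set. Suppose that each $P\in S$ carries a scale $\eta_P>0$, a value $F_P$ and a vector $G_P$. Suppose that, for positive constants $c,c'$ and all $P\in S$,

(a) $\|P-P'\|\ge c\eta_P$ for all $P'\in S\setminus\{P\}$;

(b) $|F_P+W(P)|\le c'\eta_P^2$ and $\|G_P-\nabla W(P)\|\le c'\eta_P$.

Then there is an $f$ with Lipschitz gradient and compact level sets such that $f(P)=F_P$ and $-\nabla f(P)=G_P$ on $S$. It is $C^\infty$ away from the accumulation points of $S$.

**Proof:** The balls of radius $c\eta_P/3$ about the points $P$ are disjoint and lie in a bounded set, so their radii tend to zero. Take a smooth function equal to $-W$ on that set and to $\|z\|^2$ far away. Let $\psi$ be smooth, supported in the unit ball and equal to one near zero. Add the terms
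$$\psi\Big(\frac{3(z-P)}{c\eta_P}\Big)\big[F_P+W(P)+\langle\nabla W(P)-G_P,z-P\rangle\big].$$
They have disjoint supports, values $O(\eta_P^2)$, gradients $O(\eta_P)$ and uniformly bounded Hessians. The series thus converges in $C^1$, and its sum has a Lipschitz gradient. □

We use coordinates $(t,x,y)$ and functions $W=x+b(t)y$. A side of a polygon is described by the vector $d=(1,dx/dt,dy/dt)$, whichever way it is traversed. A corner has *type* $(\alpha,b)$ if $d$ changes there by $\alpha(0,1,b)$. The recursion (1.4) will correspond to the following relation between consecutive types $(\alpha,b)$ and $(\alpha^+,b^+)$:

(3.2) $\quad\alpha^+b^+(b^+-b)=\alpha(1+b^2).$

The list $(\mu^2,1)$, $(-8\mu^2,\frac12)$, $(160\mu^2,\frac14)$ satisfies (3.2). We call its last two entries the *prefix*.

(3.3) **Lemma:** Let $\sigma\in\{\frac12,1\}$. For all small $\mu>0$ there are a polygon, called a *turn*, and a smooth function $b(t)$, equal to one outside a bounded interval, with the properties below. The turn may be taken either to begin with the prefix or to have no prefix.

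(i) It arrives from $t=-\infty$ in the plane $y=0$ with $d=(1,1,0)$. The direction of $t$ reverses at exactly one corner. It leaves in the plane $y=0$ with $d=(1,-\sigma,0)$. Consecutive corners differ in $t$ by at least one.

(ii) Each corner has a type $(\alpha,b(t))$, where $t$ is its abscissa, and $b$ is constant near $t$. The list of types, preceded by $(\mu^2,1)$, satisfies (3.2) and ends with $(-\sigma\mu^2,1)$.

(iii) The sign of $\alpha$ is the direction in which $t$ moves after the corner, except at the first corner of the prefix, where it is the opposite.

(iv) Along the turn, $W$ increases at a rate of at least $1/4$ per unit of $|dt|$. Moreover, $\max|b|=O(1/\mu)$.

**Proof:** Let $(\alpha_*,b_*)$ be the last type of the prefix, or $(\mu^2,1)$ if there is no prefix. Write $\alpha_*(1+b_*^2)/b_*=\kappa\mu^2$, and let $\kappa'\mu^2$ be the value of $dy/dt$ at that stage. Then $(\kappa,\kappa')$ is $(680,36)$ with the prefix and $(2,0)$ without it.

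We add five corners, with positive unknowns $a,\xi,\zeta$ and
$$b_1=\frac{\kappa\mu^2}{a},\quad b_2=-\frac1{\xi\mu},\quad b_3=1,\quad b_4=-\frac1{\zeta\mu},\quad b_5=1.$$
Let $\approx$ mean that the ratio of the two sides is smooth in $(\mu,a,\xi,\zeta)$ and equals one at $\mu=0$. From (3.2),
$$\alpha_1\approx-a,\quad\alpha_2\approx-a\xi^2\mu^2,\quad\alpha_3\approx-a\xi\mu,\quad\alpha_4\approx-2a\xi\zeta^2\mu^3,\quad\alpha_5\approx-2a\xi\zeta\mu^2,$$
and, for $j=2,4$,
$$\alpha_jb_j+\alpha_{j+1}=\alpha_j\frac{1+b_j}{1-b_j}\approx-\alpha_j.$$

We require the final slopes to be $dx/dt=-\sigma$ and $dy/dt=0$, and we require $\alpha_5=-\sigma\mu^2$. Divide the last two equations by $\mu^2$. The resulting system is smooth at $\mu=0$, where it reads
$$1-a=-\sigma,\qquad\kappa'-\kappa+a\xi^2=0,\qquad2a\xi\zeta=\sigma.$$
This has a positive solution with a nonsingular triangular Jacobian. The implicit function theorem gives a solution for all small $\mu$.

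Place the prefix, if present, at $t=1,2$, and the five corners at
$$t=3,\quad0,\quad-1,\quad-1-\ell,\quad-2-\ell.$$
After corners 1, 2, 3 and 4, the slope $dy/dt$ is respectively
$$O(\mu^2),\qquad a\xi\mu+O(\mu^2),\qquad\alpha_4(1+O(\mu)),\qquad\sigma\mu^2.$$
Thus $y=-a\xi\mu+O(\mu^2)$ at corner 3, after which $y$ increases at a rate of order $\mu^3$. Choose $\ell$, of order $\mu^{-2}$, so that $y=\sigma\mu^2$ at corner 4. Then $y=0$ at corner 5.

Since $\int_0^1d\tau/\tau=\infty$, there is a smooth $\chi:[0,1]\to[0,1]$, equal to one near 0 and to zero near 1, with $\tau\chi'(\tau)\ge-1/10$. The values of $b$ at the abscissae of the corners are prescribed. Add a node with value one beyond each end. Between adjacent nodes $t'<t''$ put
$$b(t)=b(t')+\big(b(t'')-b(t')\big)\,\chi\Big(\frac{t''-t}{t''-t'}\Big).$$

It remains to check the rate in (iv). The coordinate $x$ increases at a rate of at least $\sigma-O(\mu)$ everywhere. The term $by$ vanishes on the two infinite sides, and there are three other cases.

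- From the first corner to corner 2, and from corner 4 to corner 5, we have $y,y'=O(\mu^2)$ and $b,b'=O(1/\mu)$. So $(by)'=O(\mu)$.
- From corner 3 to corner 4, we have $y=O(\mu)$, $y'=O(\mu^3)$, $b=O(1/\mu)$ and $b'=O(\mu)$. So $(by)'=O(\mu^2)$.
- From corner 2 to corner 3, put $\tau=-t$. Then $d(by)/d\tau=a(\chi+\tau\chi')+O(\mu)\ge-1/5-O(\mu)$.

The rate is therefore at least $\frac12-\frac15-O(\mu)\ge\frac14$. □

The next lemma allows us to reach the turns from a start with $h_0=g_0$.

(3.4) **Lemma:** Let $k_0\ge0$ and $I=k_0+2$. Let $g,h\in\mathbb R^3$ satisfy $\langle g,h\rangle=\|g\|^2>0$ and $\Lambda=\|h-g\|/\|g\|^2>2$. Then there are nonzero vectors $g_i,h_i$, $0\le i\le I$, satisfying $h_0=g_0$, (1.4) and $(g_I,h_I)=(g,h)$, such that:

(i) with the counter governed by Step 5, $|\langle\bar g_{i+1},\bar h_i\rangle|\le\delta_i$ for $i<I$, and the final counter is at least $k_0$;

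(ii) the vectors $e_i=\langle g_i,\bar h_i\rangle\bar h_i$, $i<I$, are orthogonal to $g$, and no sum of one or more consecutive $e_i$ is zero.

**Proof:** Start with a unit vector $g_0=h_0$ in a plane $\Pi$. Suppose that $i<k_0$ and $\|h_i\|<2\|g_i\|^2$. Put $g_{i+1}=Rv$, where $v\in\Pi$ is a unit vector with $\langle v,\bar h_i\rangle=-\delta_i$. As $R\to\infty$, $h_{i+1}/R^2\to h_i/\|g_i\|^2$. Hence, for large $R$,
$$\|h_{i+1}\|<2\|g_{i+1}\|^2,\qquad\langle g_{i+1},h_{i+1}\rangle<0,\qquad\|e_{i+1}\|>1+\sum_{j\le i}\|e_j\|.$$
The middle inequality makes the counter increase.

Next take $g_{I-1}\in\Pi$ orthogonal to $h_{I-2}$, with norm $R$. The ratio $\|h_{I-1}\|/R^2$ is at least $1/R$, and has a limit less than 2 as $R\to\infty$. Choose $R$ so that it equals $\Lambda$. Then $\|e_{I-1}\|=1/\Lambda\in(0,1)$, while every sum of earlier consecutive $e_i$ has norm at least one.

Finally take $g_I\perp\Pi$ with $\|g_I\|=\|g\|$. Then $h_I-g_I$ lies in $\Pi$ and has norm $\Lambda\|g\|^2$. An orthogonal map therefore carries $(g_I,h_I)$ to $(g,h)$, and we apply it to all the vectors. □

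We can now complete the proof of (1.7).

(3.5) **Theorem:** Fix any parameters in (1.3) with $\sum_k\delta(k)<\infty$. Then there are an $f:\mathbb R^3\to\mathbb R$ and a $z_0$ such that every line search ends, there are infinitely many iterations, and all computed gradients are bounded away from zero. The function has a Lipschitz gradient and compact level sets, and is $C^\infty$ outside one segment.

(For $n>3$, failure follows on adding the squares of the remaining variables.)

**Proof:** *(a) Blocks.* Let A be the turn with $\sigma=\frac12$ and no prefix, and let B be the turn with $\sigma=1$ and the prefix. Translate their bounded parts, together with the supports of $b-1$, into disjoint intervals of $t>1$. Combine their functions into a single even function $b$. Put $\Theta=20\mu^2$, and fix $\mu$ so small that

(3.6) $\quad20\,\Theta\,(2+\max|b|)<1.$

Multiplying $x$ and $y$ by a scale $\eta$ multiplies the slopes, the numbers $\alpha$ and $W$ by $\eta$. Reflecting $t$ changes the signs of the slopes and of the $\alpha$. Both operations preserve (3.2). By (3.3)(i) and (ii), a turn of scale $\eta$ can thus be followed by either turn on the opposite side of $t=0$, with scale $\sigma\eta$, after a translation in $x$. The connecting side lies in $y=0$, where $W=x$. A *block* consists of the sides ending at the corners of one turn.

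We shall chain infinitely many blocks, beginning with a small scale $\eta_*$. From now on, constants may depend on $\mu$ and $\sum\delta(k)$. Until part (e) they depend on nothing else, and $\eta_*$ is taken small relative to them. Choose $k_0$ with $\delta(k_0)\le2\Theta\eta_*$, and put $I=k_0+2$.

The chain starts at $z_I=(-T,0,0)$, with $T$ large. Its corners are $z_{I+1},z_{I+2},\dots$, with types $(\alpha_i,b_i)$. Let $d_i$ and $\eta_i$ be the direction and the scale of the side $[z_i,z_{i+1}]$, and put $n_i=(0,1,b_i)$. Assign to $z_I$ the type $(\eta_*\mu^2,1)$, and put $d_{I-1}=d_I-\alpha_In_I$. For all $i\ge I$ we then have
$$d_i=d_{i-1}+\alpha_in_i,\qquad\nabla W(z_i)=n_i,$$
and $|\alpha_i|$ is of exact order $\eta_i$.

Call the first corner of a B turn *special*. Put $p_i=n_i-\nu_id_{i-1}$, where $\nu_i=O(\eta_i)$ is determined by
$$\langle p_i,d_{i-1}\rangle=\begin{cases}-2\alpha_i\|n_i\|^2&\text{at special corners,}\\0&\text{otherwise.}\end{cases}$$
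Since $\langle n_i,d_{i-1}\rangle=O(\eta_i)$,

(3.7) $\quad\langle p_i,d_i\rangle=\pm\alpha_i\|n_i\|^2\,(1+O(\eta_i^2)),$

with the minus sign exactly at special corners. The vectors of the run will be

(3.8) $\quad g_i=c_ip_i,\qquad h_i=c_id_i/\alpha_i,\qquad c_i>0.$

The cosines which Steps 3 and 5 test at the corners do not depend on the $c_i$. We may therefore choose the blocks before the $c_i$.

*(b) Choice of the blocks.* Apply (3.4) to $(p_I,d_I/\alpha_I)$. Its hypotheses hold because $p_I\perp d_{I-1}$ and $\alpha_I$ is small. This determines a counter $k\ge k_0$ at $z_I$. At the start of each block, with counter $k$ and scale $\eta$, use the rule

(3.9) $\quad$ choose B if $\delta(k)>\Theta\eta$, and A otherwise.

Then update the counter at the corners of the block by Step 5.

The scale is halved only when $\delta(k)\le\Theta\eta$. By induction,

(3.10) $\quad\delta_i\le2\Theta\eta_i\quad$ for all $i\ge I$.

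At an ordinary corner, $\langle g_i,h_{i-1}\rangle=0$. At a special corner, $\|p_i\|\ge1$ and $\|d_{i-1}\|\ge1$, so (3.9) gives
$$|\langle\bar g_i,\bar h_{i-1}\rangle|\le20\mu^2\eta=\Theta\eta<\delta_{i-1}.$$
Hence Step 3 ends the search at every corner.

By (3.7), $\langle g_i,h_i\rangle<0$ at special corners. The counter thus increases in every B block, so different B blocks start with different counters. The scales of successive A blocks are $\eta_*,\eta_*/2,\dots$. Since a block has at most seven sides,

(3.11) $\quad\displaystyle\sum_{i\ge I}\eta_i\le7\Big(2\eta_*+\Theta^{-1}\sum_k\delta(k)\Big)=O(1).$

Consequently the chain is bounded, $x$ converges along it, and $y\to0$.

*(c) The recursion.* For $i>I$ put $\omega_i=\alpha_{i-1}(1+\alpha_i\nu_i)/\alpha_i$. From (3.8),
$$h_i=g_i+(c_i/c_{i-1})\,\omega_ih_{i-1}.$$
This coincides with (1.4) if
$$\frac{c_i}{c_{i-1}}=\frac{\langle p_i,p_{i-1}\rangle+\omega_i\|p_{i-1}\|^2}{\|p_i\|^2},$$
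and we define the ratios by this formula. Replacing each $p$ by the corresponding $n$ changes the inner products by $O(\eta_i^2)$. So, by (3.2),
$$\frac{c_i}{c_{i-1}}=\frac{1+b_ib_{i-1}+b_i(b_i-b_{i-1})}{1+b_i^2}+O(\eta_i^2)=1+O(\eta_i^2).$$
By (3.11), $\sum_{j>i}\eta_j^2=O(\eta_i)$. We can therefore choose $c_I$ so that $c_i\to1$, and then

(3.12) $\quad g_i=\nabla W(z_i)+O(\eta_i).$

Multiply all the vectors obtained from (3.4) by $c_I$. This preserves (1.4) and all cosines.

*(d) The line searches.* Let $u_i$ be the unit vector from $z_i$ towards $z_{i+1}$. By (3.3)(iii) and (3.7), $\lambda_i=\langle g_i,u_i\rangle$ is positive and of exact order $\eta_i$. Fix $K$ with $\lambda_i^2\le K\eta_i^2$.

We now mark the points which the search is to visit. On side $i$, mark $z_i$ and $z_i'=z_i+\lambda_iu_i$. In each block, let $t^*$ be the abscissa of $z_i'$ on the side leaving the reversing corner. Use the lattice $t^*+\frac{\eta_i}{10}(\mathbb Z+\frac12)$ on the sides of the block before that corner, and $t^*+\frac{\eta_i}{10}\mathbb Z$ on the others. Mark the points between $z_i'$ and $z_{i+1}$ whose abscissae lie in the lattice and differ from those of $z_i'$ and $z_{i+1}$ by at least $\eta_i/10$. After $z_i'$, all gaps in $t$ lie in $[\eta_i/10,\eta_i/5]$.

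At $P=z_i$ prescribe $F_P=-W(z_i)$ and $G_P=g_i$. At a mark $P$ interior to side $i$, at distance $\lambda$ from the next mark, prescribe
$$F_P=-W(P)-K\eta_i^2\|P-z_{i+1}\|,$$
$$G_P=\nabla W(P)+\big(\lambda-\langle\nabla W(P),u_i\rangle\big)u_i=\nabla W(P)+O(\eta_i).$$
In both cases put $\eta_P=\eta_i$. For small $\eta_*$ we have $\frac12\le\|G_P\|\le2+\max|b|$.

Suppose that $f(P)=F_P$ and $-\nabla f(P)=G_P$ at the marks. Then the trial point with $j=0$ is always the next mark, whether $\bar h_i=u_i$ or $\bar h_i=-u_i$. The first move on a side lowers $f$ by at least $K\eta_i^2/2\ge\lambda_i^2/2$. By (3.3)(iv), each later move lowers it by at least
$$\lambda\Big(\frac{\eta_i}{4\|d_i\|}-K\eta_i^2\Big)\ge\frac{\lambda^2}2,$$
because $\lambda\le\eta_i\|d_i\|/5$ and $\|d_i\|=1+O(\eta_i^2)$. So every move is accepted. At an interior mark, (3.6) and (3.10) give
$$|\langle G_P,\bar h_i\rangle|=\lambda\ge\eta_i/10>\delta_i\|G_P\|.$$
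Hence the search ends exactly at $z_{i+1}$.

For $i<I$, put $z_i=z_{i+1}-e_i$. Mark these points too, with $G_{z_i}=g_i$, $F_{z_i}=F_{z_{i+1}}+\|e_i\|^2$ and scale one. By (3.4), each of these searches ends at $z_{i+1}$ after one move.

*(e) The function.* We verify the hypotheses of (3.1). Condition (b) follows from (3.12) and the definitions, since finitely many marks affect only the constant.

For condition (a), let $P$ be a mark on side $i\ge I$, and let $P'$ be another mark of the chain. Measure the arc between them by $\int|dt|$.

- If the arc has length at least $\frac12$, then (3.3)(iv) gives $|W(P)-W(P')|\ge\eta_i/16$. This suffices, because $W$ is Lipschitz on a ball containing the chain.
- If the arc is shorter and $t$ is monotone on it, the abscissae differ by at least one gap, which is of order $\eta_i$.
- Otherwise $P$ and $P'$ lie on opposite sides of a reversing corner. Their abscissae then belong to the two interlaced lattices, and differ by at least $\eta_i/20$.

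By (3.4)(ii), the points $z_0,\dots,z_I$ are distinct and lie in the plane through $z_I$ orthogonal to $g_I$. This plane meets side $I$ only at $z_I$. Their distances from $z_I$ do not depend on $T$, so for large $T$ they are far from all later sides. Thus condition (a) holds for all the marks after decreasing $c$.

Lemma (3.1) now supplies $f$. By (3.11), the marks accumulate only on a segment. The algorithm started at $z_0$ visits exactly the marks, and the gradient has norm at least $\frac12$ at every mark from $z_I$ onwards. □

The values recommended in [1] have $\beta'=\beta''$. In that case the failure does not need recurring uphill directions.

(3.13) **Corollary:** Suppose in addition that $\delta(k)\le M\rho(k)$ for some $M$ and all $k$, as holds in (1.5) when $\beta'\le\beta''$. Then the example can be chosen so that $\langle g_i,h_{i-1}\rangle=0$ and $\langle g_i,h_i\rangle=\|g_i\|^2$ for all large $i$.

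**Proof:** Take $\Theta=2M\mu^2$ and omit the prefix from B, so that there are no special corners. We need only check that the counter still increases in a B block of scale $\eta$. At its last corner, (3.7) and (3.9) give
$$\langle\bar g_i,\bar h_i\rangle=\sqrt2\,\mu^2\eta\,(1+O(\eta^2))<2\mu^2\eta<\delta(k)/M\le\rho(k).$$
So the counter increases there, if it has not done so earlier in the block. □

## Conclusion

For functions with Lipschitz gradients, the first implementation of [1] can fail whatever its parameters, even when the level sets are compact. The cause is the geometric reduction of the tolerance.

There are two simple remedies under (1.2). A constant tolerance gives an $O(\varepsilon^{-2})$ iteration bound with no knowledge of $L$. Alternatively, one may take $\delta(k)=\delta_0/\sqrt{k+1}$ and leave $\rho(k)$ as in (1.5). The algorithm then always succeeds, and it retains (1.6), whose proof in [1] needs only that $\delta_i$ and $\rho_i$ tend to zero together.

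Theorem (2.10) shows that no counterexample with bounded level sets can be analytic. We have not decided whether the choice (1.5) can fail on a $C^2$ function with bounded level sets, or on a function of two variables with bounded level sets.
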